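# Convex Methods Attain the Optimal Regret for Action-Wise Safe Linear Bandits on Unions of Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constrained linear bandits on a union of convex sets can be solved by convex programming when only the expected cost of a randomized policy is constrained. Such a policy may still play unsafe actions. This work determines the cost of requiring every action to be safe, given one safe starting action. At a worst-case safety threshold the regret is linear, even with two convex pieces. Averaged over the threshold, the minimax regret on a fixed union of $n$ convex sets in $\mathbb R^d$ is $\widetilde\Theta\big(d\sqrt{\min\{n,d\}\,T}\big)$. The upper bound needs no star-convexity, no safety margin for the optimal action, and no spanning set of safe actions. It is attained by solving polynomially many convex programs, without the factor $\sqrt d$ lost by $\ell_1$ confidence sets. The lower bound holds for every algorithm, even when the safe set is connected.

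## I. Introduction

A safety-critical system often has several operating modes, each allowing a convex set of settings. Its decision set is then a union of convex sets. An agent that tunes such a system by trial and error must move between modes without knowing in advance which settings are safe. We ask how much reward this costs, and whether the best trade-off can be computed efficiently.

The minimax regret of the unconstrained linear bandit is $\widetilde\Theta(d\sqrt T)$ [2], [3]. Pacchiano et al. [4] obtain the same order when the expected cost of each round's policy must stay below a threshold. Their algorithm requires non-convex optimization. Afsharrad, Moradipari and Lall [1] implement a relaxation of it by convex programs on unions of convex sets, with regret $\widetilde O(d^{3/2}\sqrt T)$. Randomization is essential there: it replaces the decision set by its convex hull, and only the mean action is safe.

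Algorithms that keep each action safe usually assume a convex or star-convex decision set, so that an action can be pulled toward a known safe one [5]–[9]. The efficient ones for general convex sets have regret $\widetilde O(d^{3/2}\sqrt T)$ [6], [9]. Roknilamouki et al. [10] replace star-convexity by a ball around the safe action together with radial segments near the constraint boundary. Safe Bayesian optimization allows general domains and seeks the best action reachable from a safe seed [11]–[13], but these guarantees concern sample complexity. Regret bounds in that setting use a margin and a rich seed set [14], or monotonicity [15]. The obstacle, emphasized in [15], is that expanding the safe set can require many poor actions.

We keep the decision sets of [1] and require each action to be safe. The benchmark is the best reachable safe action, with no margin. It is at least as good as every action in the connected safe component of the starting action. As in smoothed analysis [16], we fix an arbitrary instance and average over a single number, the threshold. Our main result, Theorems 1 and 2, is that the minimax averaged regret is

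$$\widetilde\Theta\Big(d\sqrt{\min\{n,d\}\,T}\Big),$$

and that convex programming attains it. With few pieces, convex methods therefore reach the unconstrained rate. With $d$ or more pieces, the rate $d^{3/2}\sqrt T$, which [1] accepts for computational reasons, is a statistical necessity. We also show that a $\sqrt T$ rate is impossible without the averaging, or if the decision set changes over time.

There are two challenges. First, learning the safe set to accuracy $\epsilon$ and then committing costs about $\epsilon^{-2}+T\epsilon$, which gives only $T^{2/3}$. We show that new directions appear at few thresholds, so expensive exploration is rarely needed. Second, optimal exploration designs require non-convex optimization. We instead sample uniformly from the symmetric hull of the certified actions, and we use the volume of that hull to count new directions.

Several ingredients have precedents. Separate expansion and optimization stages appear in [12], and paired optimistic and pessimistic safe sets in [13]. Gaussian widths are used for bandit design in [17], and log-concave sampling for exploration in [18], [19]. Phased elimination and Assouad's method are standard [20].

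Section II collects the tools and Section III states the problem. Section IV-A proves the lower bounds. Sections IV-B to IV-D build the algorithm, and Section IV-E proves its guarantee.

## II. Preliminaries

**Notation.** The Euclidean unit ball is $\mathbb B$, and $\operatorname{ac}(X)=\operatorname{conv}(X\cup-X)$. The vector $g$ is standard Gaussian. The letter $C$ denotes absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log(mndT/\delta)$.

**Lemma 1 (Hull of a union [1, Lemma 3]).** *Let $X_1,\dots,X_k$ be nonempty compact sets with $X_i=\{x:f_{ij}(x)\le0\ \forall j\}$ and $f_{ij}$ convex. Then $z\in\operatorname{conv}\bigcup_iX_i$ if and only if the convex system*

$$z=\sum_ix_i,\qquad \alpha_if_{ij}(x_i/\alpha_i)\le0,\qquad \mathbf 1^\top\alpha=1,\qquad\alpha\ge0$$

*is feasible, where $\alpha_i=0$ forces $x_i=0$. A solution writes $z$ as a convex combination of the points $x_i/\alpha_i\in X_i$.*

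**Lemma 2 (Symmetric convex bodies).** *Let $K=-K\subset\mathbb R^d$ be a convex body whose uniform distribution has covariance $\Sigma$.*

*(a) (E. Milman [21].) $\mathbb E\sup_{x\in K}|g^\top\Sigma^{-1/2}x|\le\omega$, where $\omega=Cd\log^2(1+d)$.*

*(b) (Hensley [22].) A one-dimensional marginal with density $p$ and variance $\sigma^2$ satisfies $1/12\le p(0)^2\sigma^2\le1/2$.*

*(c) (Lovász and Vempala [23].) If $\rho\mathbb B\subseteq K\subseteq\mathbb B$, hit-and-run from the origin comes within total variation $\eta$ of uniform in $\operatorname{poly}(d,1/\rho,\log(1/\eta))$ steps.*

**Lemma 3 (Concentration).** *Each of the following holds with probability at least $1-\eta$.*

*(a) (Talagrand's comparison [24, Sec. 8.6].) If $\mathbb Ee^{u^\top\xi}\le e^{\|u\|^2/2}$ for all $u$, and $X$ is a fixed bounded set, then*

$$\sup_{x\in X}|x^\top\xi|\le C\sqrt{\log(2/\eta)}\;\mathbb E\sup_{x\in X}|x^\top g|.$$

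*(b) (Matrix Chernoff [25].) If $z_1,\dots,z_k$ are i.i.d. with $\|z_i\|^2\le R$ and $M=\mathbb Ez_iz_i^\top\succeq I$, and $k\ge CR\log(2d/\eta)$, then $0.9kM\preceq\sum_iz_iz_i^\top\preceq1.1kM$.*

We also use the following inequality for a nondecreasing function $F$ and $p,q\ge0$. It follows by cancelling the common part of the two integrals.

$$\int_\alpha^\beta\big[F(s+p)-F(s-q)\big]ds\le(p+q)\big[F(\beta+p)-F(\alpha-q)\big].\tag{1}$$

## III. Problem Formulation

**Initial setup.** The decision set is $\mathcal D=\bigcup_{j=1}^n\mathcal D^j\subset\mathbb R^d$. Each *piece* $\mathcal D^j$ is compact and described by convex inequalities. In round $t\le T$, with $T\ge2$, the agent plays $x_t\in\mathcal D$. It observes $\theta_*^\top x_t$ and $\Gamma_*x_t$ with additive noise, where $\Gamma_*$ has rows $\mu_1,\dots,\mu_m$.

The threshold vector is $\tau+s\mathbf 1$, where $\tau\in\mathbb R^m$ and $s\in[0,1)$. Write

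$$f(x)=\theta_*^\top x,\qquad c(x)=\max_i(\mu_i^\top x-\tau_i),\qquad\mathcal D^j(u)=\{x\in\mathcal D^j:c(x)\le u\}.$$

An action is *safe* if $c(x)\le s$. An algorithm is *$\delta$-safe* if, for every instance and every $s$, all its actions are safe with probability at least $1-\delta$.

**Objective.** Fix a starting action $x_0$ and a constant $\kappa\ge1$. For $u\ge0$, the *reachable set* $\mathcal C(u)$ is the smallest set that contains $x_0$ and satisfies

$$\mathcal D^j(u)\cap\kappa\operatorname{ac}(\mathcal C(u))\ne\emptyset\quad\Longrightarrow\quad\mathcal D^j(u)\subseteq\mathcal C(u).\tag{2}$$

Put $\mathcal C(u)=\emptyset$ for $u<0$. These sets increase with $u$.

Already for $\kappa=1$, the set $\mathcal C(s)$ contains the connected component of $x_0$ in the safe set. Larger $\kappa$ allows longer jumps between disjoint pieces. If the safe part of a piece containing $x_0$ includes a ball of radius $1/\kappa$, every safe action is reachable.

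Let $v(u)=\max_{\mathcal C(u)}f$, where a maximum of $f$ over the empty set is $-2$. The regret and the *averaged regret* are

$$\mathcal R(s,T)=\sum_{t=1}^T\big(v(s)-f(x_t)\big)_+,\qquad\overline{\mathcal R}(T)=\int_0^1\mathbb E\,\mathcal R(s,T)\,ds.$$

**Assumption 1.** $\mathcal D\subseteq\mathbb B$, $\|\theta_*\|\le1$, and $\|\mu_i\|\le1$ for all $i$.

**Assumption 2.** Each noise coordinate is centered and $1$-sub-Gaussian given the past and the agent's random choices. The noise mechanism does not depend on $s$.

**Assumption 3.** The action $x_0\in\mathcal D$ satisfies $c(x_0)\le0$.

**Summary.** The agent knows $\mathcal D,x_0,\tau,s,\kappa,T,\delta$, but not $\theta_*$ or $\Gamma_*$. Safety is required at every threshold; only the regret is averaged. As in [1], computation is measured in calls to an exact convex solver.

## IV. Main Results

### A. The price of action-wise safety

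The hard instances have $m=1$, $\tau=0$, $x_0=0$ and independent standard Gaussian noise. Write $x=(h,y,z,q)\in\mathbb R\times\mathbb R\times\mathbb R^k\times\mathbb R^J$, and let $f(x)=y$. For $\gamma\le1/4$ and $\zeta\in\{\pm1\}^k$, define the cost vectors

$$\mu_\zeta=\big(\tfrac12,0,\gamma\zeta/\sqrt k,0\big),\qquad\mu_{\zeta,j}=\big(\tfrac12,0,\gamma\zeta/\sqrt k,\gamma e_j\big).$$

Define a *gate* and a *branch* by

$$H(h)=\{(h,0,z,0):\|z\|\le\tfrac12\},\qquad L_j(h,y)=\operatorname{conv}\big(H(h)\cup\{(h-\gamma,y,0,e_j/2)\}\big).$$

Under $\mu_\zeta$, the least cost on $L_j(h,y)$ is $(h-\gamma)/2$. It is attained both at the apex and at a point of the gate. Under $\mu_{\zeta,j}$, the cost on $L_j(h,y)$ equals $h/2+\gamma\zeta^\top z/\sqrt k$. Hence, if $s\le h/2-\gamma/4$, a point of this branch is safe under $\mu_{\zeta,j}$ only if

$$\zeta^\top z\le-\sqrt k/4.\tag{3}$$

The agent cannot distinguish the two cost vectors before it enters the branch, so it must first learn $\zeta$.

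**Lemma 4.** *Fix $s$, $j$, $T'\le T$ and a $\delta$-safe algorithm with $\delta\le1/12$. Suppose that all actions have $\|z\|\le1/2$. Suppose also that, up to round $T'$, every action with $q_j\ne0$ that is safe under $\mu_{\zeta,j}$ satisfies (3). Let $\sigma$ be the first round with $q_j\ne0$, and let $B=(k/(12\gamma))^2$.*

*Under $\mu_\zeta$ with $\zeta$ uniform, with probability at least $1/3$, all actions are safe and either $\sigma>T'$ or $\sum_{t<\sigma}\|z_t\|^2>B$.*

*Proof.* Let $E=\{\sigma\le T',\ \sum_{t<\sigma}\|z_t\|^2\le B\}$ and $Z=z_\sigma\mathbf 1_E$. The actions up to and including round $\sigma$ have the same law under $\mu_\zeta$ and $\mu_{\zeta,j}$. So the probability that $E$ occurs and $z_\sigma$ violates (3) is at most $\delta$. Since $|\zeta^\top Z|\le\sqrt k/2$,

$$\mathbb E[-\zeta^\top Z]\ge\tfrac{\sqrt k}4\big(\mathbb P(E)-3\delta\big).$$

Stop the interaction just before the feedback of the first round in which $q_j\neq0$ or the running sum of $\|z_t\|^2$ exceeds $B$, and at the latest after round $T'$. Let $\mathcal F$ be the resulting transcript and $P_\zeta$ its law. The vector $Z$ is a function of $\mathcal F$.

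Put $\bar\zeta=\mathbb E[\zeta\mid\mathcal F]$, and let $\zeta^{(i)}$ be $\zeta$ with coordinate $i$ flipped. Pinsker's inequality, independence of the coordinates, and convexity of relative entropy give

$$\mathbb E\bar\zeta_i^2\le2I(\zeta_i;\mathcal F\mid\zeta_{-i})\le\mathbb E\,\mathrm{KL}(P_\zeta\|P_{\zeta^{(i)}})=\frac{2\gamma^2}k\,\mathbb E\sum_tz_{t,i}^2,$$

where the sum is over rounds whose feedback is in $\mathcal F$. Therefore

$$\mathbb E[-\zeta^\top Z]\le\tfrac12\big(\mathbb E\|\bar\zeta\|^2\big)^{1/2}\le\tfrac\gamma2\sqrt{2B/k}.$$

It follows that $\mathbb P(E)\le3\delta+\sqrt2/6\le1/2$. An unsafe action occurs with probability at most $1/12$, which proves the claim. ∎

**Theorem 1 (Lower bound).** *Let $d\ge4$, $n\ge2$, $T\ge d^2\min\{n,d\}^3$ and $\delta\le1/12$. There is a union of at most $n$ convex sets on which every $\delta$-safe algorithm has, for some cost vector,*

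$$\overline{\mathcal R}(T)=\Omega\Big(d\sqrt{\min\{n,d\}\,T}\Big).$$

*For this cost vector the safe set is connected at every $s$. Moreover, when $n=2$, some cost vector and threshold give $\mathbb E\mathcal R(s,T)\ge T/12$.*

*Proof.* Take $J=\min\{n-1,\lfloor d/4\rfloor\}$, $k=d-2-J$ and $\gamma=\frac k6\sqrt{J/T}$. Then $\gamma\le1/(4J)$ and $B=T/(4J)$. With $h_j=\frac14(1+j/J)$, the pieces are

$$\operatorname{conv}\Big(\{0\}\cup\bigcup_{j=1}^JH(h_j)\Big)\qquad\text{and}\qquad L_j(h_j,h_j),\quad j=1,\dots,J.$$

Under $\mu_\zeta$, a branch with a safe point has a safe point in its gate. The safe set is thus connected and equals $\mathcal C(s)$.

Let $s\in I_j=[h_j/2-\gamma/2,\ h_j/2-\gamma/4]$. The apex of branch $j$ is safe and all later branches are unsafe, so $v(s)=h_j$. We need two bounds on the regret of a safe action.

- If $q_j=0$, the regret is at least $1/(4J)$.
- The regret is always at least $\|z\|^2$. In the first piece it is $h_j\ge1/4$. A branch point with weight $\lambda$ on its gate has $\|z\|\le\lambda/2$ and regret at least $\lambda/4$.

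Lemma 4 with $T'=T$ now gives expected regret at least $B/3$, on average over $\zeta$. For $J=1$ this is $T/12$. The intervals $I_j$ are disjoint and have length $\gamma/4$. Hence some $\zeta$ satisfies

$$\overline{\mathcal R}(T)\ge J\cdot\frac\gamma4\cdot\frac B3=\frac{k\sqrt{JT}}{288}.$$

Finally, $k\ge d/4$ and $J\ge\min\{n,d\}/8$. ∎

The thresholds used in this proof are at least $1/8$. On the same instances, the algorithm of [4] has regret $\widetilde O(d\sqrt T)$ when only the mean action must be safe. The two notions of safety are therefore separated by a factor of $\sqrt{\min\{n,d\}}$, up to logarithms.

The next result explains why the decision set is fixed.

**Proposition 1 (Changing decision sets).** *Let $d\ge4$, $T\ge250d^2$ and $\delta\le1/12$. There is a known sequence of decision sets, each a union of three convex sets, on which every $\delta$-safe algorithm has averaged regret $\Omega((dT)^{2/3})$ for some cost vector. The benchmark is the best safe action of each round, and each round's safe set is connected.*

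*Proof.* Take $J=1$, $k=d-3$ and $\gamma=(k^2/(36T))^{1/3}$. Then $1/T\le\gamma<1/20$ and $B=\gamma T/4$. With $h_t=\frac12-\frac t{4T}$, the pieces in round $t$ are

$$\operatorname{conv}\big(\{0\}\cup H(\tfrac14)\cup H(\tfrac12)\big),\qquad\big[0,(0,\tfrac14,0,0)\big],\qquad L_1(h_t,\tfrac12).$$

As before, the safe set is connected and each safe action has regret at least $\|z\|^2$.

Fix $s\in[1/8,1/5]$. At least $\gamma T$ rounds have $h_t\in[2s+\gamma/2,\,2s+\gamma]$. In these rounds the apex is safe, so an action with $q_1=0$ has regret at least $1/4$. Apply Lemma 4 with $T'$ the last of these rounds. The expected regret is at least $B/3=\Omega((dT)^{2/3})$ on average over $\zeta$. Integrating over $s$ finishes the proof. ∎

### B. Learning from a set of safe actions

Let $\rho=T^{-1/2}$. For a compact set $S\subseteq\mathcal D$, let $K_S=\operatorname{ac}(S\cup\rho\mathbb B)$, and let $\Sigma_S$ be the covariance of the uniform distribution on $K_S$. Define

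$$W_S(X)=\frac1\omega\,\mathbb E\sup_{x\in X}\big|g^\top\Sigma_S^{-1/2}x\big|,\qquad\Phi(S)=\log_2\frac{\operatorname{vol}K_S}{\operatorname{vol}(\rho\mathbb B)}.$$

The width $W_S(X)$ measures how hard it is to learn about $X$ by playing in $S$. The definition and Lemma 2(a) give

$$X\subseteq\lambda\operatorname{ac}(X')\Rightarrow W_S(X)\le\lambda W_S(X'),\qquad W_S(K_S)\le1,\qquad W_S(\mathbb B)\le\sqrt T.\tag{4}$$

Considering one point at a time gives

$$\sup_{x\in X}\|\Sigma_S^{-1/2}x\|\le\sqrt{\pi/2}\;\omega\,W_S(X).\tag{5}$$

The next lemma says that a set which is hard to learn must enlarge the hull substantially.

**Lemma 5.** *If $W_S(X)>5$, then $\Phi(S\cup X)>\Phi(S)+1$.*

*Proof.* Put $S'=S\cup X$ and suppose that $\operatorname{vol}K_{S'}\le2\operatorname{vol}K_S$. Each central section of $K_{S'}$ contains the corresponding section of $K_S$. So in every direction, the marginal density of $K_{S'}$ at zero is at least half that of $K_S$. Lemma 2(b) gives $\Sigma_{S'}\preceq24\Sigma_S$. The mean of a convex function of a centered Gaussian increases with its covariance. Hence $W_S(X)\le\sqrt{24}\,W_{S'}(X)<5$. ∎

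The algorithm uses two subroutines.

**Test$(S,X)$** must accept if $W_S(X)\le5$ and reject if $W_S(X)>10$. Either answer is correct in between. It plays no actions.

**Measure$(S,\epsilon)$** makes $k=N/\epsilon^2$ independent draws, where $\epsilon\le1$ is a power of two and $N$ is an integer specified below. Each draw picks a uniform point of $K_S$, writes it as a convex combination of points of $S\cup-S\cup\rho\mathbb B$, and samples a point $z_i$ from that combination.

- If $z_i\in S$, it plays $z_i$.
- Otherwise, if $z_i\in-S$, it plays $-z_i$ and negates the feedback.
- Otherwise it plays nothing and records zero feedback.

Least squares on these records alone gives $\hat\theta$ and $\hat\mu_i$. Define $\hat f$, $\hat c$ and $\widehat{\mathcal D}^j(u)$ by substituting these estimates. Both $|\hat f-f|$ and $|\hat c-c|$ are bounded by the seminorm

$$\operatorname{err}(x)=\max\Big\{|(\hat\theta-\theta_*)^\top x|,\ \max_i|(\hat\mu_i-\mu_i)^\top x|\Big\}.$$

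**Lemma 6.** *Suppose $N\ge C\kappa^2\omega^2\log(2md/\eta)$ and $k\le T$. For any bounded set $X$ fixed before the call, with probability at least $1-\eta$,*

$$\sup_{x\in X}\operatorname{err}(x)\le\frac{\epsilon\,W_S(X)}{1560\,\kappa}.\tag{6}$$

*Proof.* Change coordinates so that $\Sigma_S=I$. Jensen's inequality gives $\mathbb Ez_iz_i^\top\succeq I$, and (5) gives $\|z_i\|^2\le2\omega^2$. By Lemma 3(b), $V=\sum_iz_iz_i^\top\succeq kI/2$ with probability at least $1-\eta/2$. Condition on such draws, all made before any is played.

The error in one parameter vector has the form $\xi+V^{-1}\sum_iz_i\beta_i$. Here $\xi$ comes from the noise, and the numbers $|\beta_i|\le\rho$ come from the unplayed draws. Assumption 2 gives

$$\mathbb Ee^{u^\top\xi}\le e^{u^\top V^{-1}u/2}\le e^{\|u\|^2/k}.$$

By Lemma 3(a), with probability at least $1-\eta/2$, all $m+1$ parameters satisfy

$$\sup_{x\in X}|x^\top\xi|\le C\omega W_S(X)\sqrt{\log(2m/\eta)/k}.$$

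Since $\|\beta\|\le\rho\sqrt k\le1$, the other term contributes at most $\sqrt{x^\top V^{-1}x}$ at $x$. By (5), this is at most $2\omega W_S(X)/\sqrt k$. The choice of $N$ gives (6). ∎

Set

$$\ell=\lceil\log_2T\rceil+3,\qquad G=\ell\min\{n,d\},\qquad N=\big\lceil C\kappa^2\omega^2\log(mndT/\delta)\big\rceil.$$

Let $\epsilon_*$ be the smallest power of two that is at least $\sqrt{NG\ell/T}$. If $\epsilon_*>1$, always playing $x_0$ meets the bound of Theorem 2. We therefore assume $\epsilon_*\le1$. There are at most $\ell$ powers of two in $[\epsilon_*,1]$, and each satisfies $N/\epsilon^2\le T$.

The analysis uses the monotone set function

$$\Psi(X)=\begin{cases}\ell\cdot\#\{j:\mathcal D^j\cap X\ne\emptyset\}&\text{if }n\le d,\\ \Phi(X)&\text{if }n>d.\end{cases}$$

It takes values in $[0,G]$.

### C. Expanding the safe set

The first stage keeps a set $S\ni x_0$ of certified actions and an accuracy $w$. After a call to Measure$(S,w)$, Algorithm 1 tries to trace the reachable set at a level $b$. It either succeeds or finds a convex set that is hard to learn from $S$. A single measurement serves the whole search, however many pieces it crosses.

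> **Algorithm 1: Search$(b)$**
>
> 1. Set $Q=\{x_0\}$.
> 2. While some unaccepted piece $j$ has a point $p\in\widehat{\mathcal D}^j(b)\cap\kappa\operatorname{ac}(Q)$:
>    - For $r=2^{\ell-2}w,\dots,2w,w$ in turn, put $Y=\widehat{\mathcal D}^j(b+4r)$ and run Test$(S,\frac w{12r}Y)$. If it rejects, stop and *fail at $(j,r)$* with output $X=p+\frac w{6r}(Y-p)$.
>    - Accept $j$ and add $\widehat{\mathcal D}^j(b)$ to $Q$.
> 3. *Succeed* with output $Q$.

Algorithm 2 searches just above and just below the threshold. It uses $s$ only after rounding it to the current accuracy, which will matter when we average.

> **Algorithm 2: Expansion**
>
> Start with $S=\{x_0\}$ and $w=1$, and repeat:
>
> 1. Put $a=w\lfloor s/w\rfloor$ and call Measure$(S,w)$.
> 2. Run Search$(a+2w)$. If it succeeds, call its output $P$ and pass to Algorithm 3.
> 3. Run Search$(a-2w)$ and add its output to $S$.
> 4. If that search succeeded and $w=\epsilon_*$, play a maximizer of $\hat f$ over its output in all remaining rounds. If it succeeded and $w>\epsilon_*$, halve $w$.

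Call this stage *valid* if every Test is correct and every measurement satisfies (6) on $\{x_0\}$ and on the sets

$$\mathcal D^j(a\pm2w+8r),\qquad j\le n,\quad r\in\{w,2w,\dots,2^{\ell-1}w\}.$$

The agent does not know these sets. They are fixed before the measurement, however, so Lemma 6 applies to them.

**Lemma 7.** *In a valid stage, the output of Search$(b)$, for $b=a\pm2w$, lies in $\mathcal C(b+2w)$. In addition:*

*(a) On failure at $(j,r)$, we have $X\subseteq\mathcal D^j$, $W_S(X)>5$, and*

$$W_S\big(\mathcal D^j(b+6r)\big)>\frac{60r}w,\qquad\mathcal D^j(b+6r)\subseteq\frac{60r}w\operatorname{ac}(X).\tag{7}$$

*(b) On success, $\mathcal C(b-w)\subseteq Q$ and $\operatorname{err}\le w$ on $Q$. If $b=a+2w$, each $Q\cap\mathcal D^j$ is convex and has $W_S(Q\cap\mathcal D^j)\le120$.*

*Proof.* We maintain that $Q\subseteq\mathcal C(b+2w)$ and that $\operatorname{err}\le w/\kappa$ on $Q$. This holds initially, since $b+2w\ge0$.

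Consider a selected pair $j,p$. Then $\operatorname{err}(p)\le w$, so $c(p)\le b+w$. By (2),

$$\mathcal D^j(b+2w)\subseteq\mathcal C(b+2w).\tag{8}$$

For $r\ge w$, let $\mathsf H(r)$ be the statement that $\operatorname{err}\le r/\kappa$ on $\mathcal D^j(b+8r)$. For $0\le\lambda\le2r$, it implies

$$\mathcal D^j(b+\lambda-r)\subseteq\widehat{\mathcal D}^j(b+\lambda)\subseteq\mathcal D^j(b+\lambda+r).\tag{9}$$

The first inclusion is immediate. For the second, the middle set is convex and contains $p$. It has no point with $c\in(b+\lambda+r,\,b+8r]$. By continuity along segments from $p$, it has no point with larger $c$ either.

By (4) and (6), $\mathsf H(2^{\ell-1}w)$ holds. Suppose that $\mathsf H(2r)$ holds when the loop reaches $r$. Then (9) gives

$$\mathcal D^j(b+2r)\subseteq Y\subseteq\mathcal D^j(b+6r).$$

Since $c$ is convex and $c(p)\le b+r$, the first inclusion yields

$$\mathcal D^j(b+\alpha r)\subseteq p+(\alpha-1)(Y-p)\qquad\text{for }\alpha\ge2.\tag{10}$$

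*If the test accepts,* then $W_S(Y)\le120r/w$. By (10), $\mathcal D^j(b+8r)\subseteq13\operatorname{ac}(Y)$, so this set has width at most $1560r/w$. Now (6) gives $\mathsf H(r)$.

*If the test rejects,* then $W_S(Y)>60r/w$, which gives the first part of (7). The second part is (10) with $\alpha=6$, because $5(Y-p)=\frac{30r}w(X-p)$ and $p\in X$. Likewise $Y\subseteq\frac{12r}w\operatorname{ac}(X)$, so $W_S(X)>5$. Convexity gives $X\subseteq\mathcal D^j(b+2w)$, and (8) places $X$ in $\mathcal C(b+2w)$. This proves (a).

If all tests for $j$ accept, then $\mathsf H(w)$ holds, and (9) gives

$$\mathcal D^j(b-w)\subseteq\widehat{\mathcal D}^j(b)\subseteq\mathcal D^j(b+w).$$

Together with (8), this preserves the invariant.

Now suppose the search succeeds. Any point of $\mathcal D^j(b-w)\cap\kappa\operatorname{ac}(Q)$ has $\hat c\le b$. If there is one, then $j$ was accepted and $\mathcal D^j(b-w)\subseteq Q$. Minimality in (2) gives $\mathcal C(b-w)\subseteq Q$.

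For $b=a+2w$, we have $\hat c\le b$ on all of $Q$, including $x_0$. So every piece that meets $Q$ was accepted, and for it $Q\cap\mathcal D^j=\widehat{\mathcal D}^j(b)$. This convex set lies in the set $Y$ tested at $r=w$, whose width is at most $120$. ∎

Lemma 7 shows that $S\subseteq\mathcal C(a)$ throughout, so all actions of this stage are safe. If the stage passes to Algorithm 3, then

$$S\subseteq\mathcal C(a+w)\subseteq P\subseteq\mathcal C(a+4w).\tag{11}$$

The next lemma charges the work at accuracy $w$ to the growth of $\Psi$ within distance $O(w)$ of the threshold.

**Lemma 8.** *In a valid stage, the number $n_w$ of iterations at accuracy $w$ in which Search$(a+2w)$ fails satisfies*

$$n_w\le\Psi(\mathcal C(s+4w))-\Psi(\mathcal C(s-9w)).$$

*Proof.* When accuracy $w$ is first used, $S\supseteq\mathcal C(a-7w)$. For $w=1$ this set is empty. For $w<1$, the preceding successful search added a set containing $\mathcal C(a'-6w)$, where $a'\ge a-w$ is the previous rounded threshold.

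Suppose $n_w\ge1$. In each counted iteration except the last, Search$(a-2w)$ also fails.

*Case $n>d$.* By Lemmas 5 and 7, each of those $n_w-1$ failures raises $\Phi(S)$ by more than one. In the last counted iteration, the output of Search$(a+2w)$ lies in $\mathcal C(a+4w)$, and adding it would raise $\Phi(S)$ by more than one again. Thus

$$n_w\le\Phi(\mathcal C(a+4w))-\Phi(\mathcal C(a-7w)).$$

*Case $n\le d$.* Suppose that $\mathcal D^j$ contains a point $p\in\mathcal C(a-8w)$. Then $\mathcal D^j(a-7w)\subseteq S$ by (2). For $b=a\pm2w$, every $x\in\mathcal D^j(b+6r)$ has $c(x)\le a+8r$. Hence $p+\frac w{16r}(x-p)\in\mathcal D^j(a-7w)$, and so $x\in\frac{32r}w\operatorname{ac}(S)$. By the first part of (7), no search fails at this piece.

Failures are therefore confined to pieces that meet $\mathcal C(a+4w)$ but not $\mathcal C(a-8w)$. Let $\nu\ge1$ be their number. Once Search$(a-2w)$ fails at $(j,r)$, its output joins $S$. The two parts of (7) then rule out a second failure of that search at $(j,r)$. Hence $n_w\le(\ell-1)\nu+1\le\ell\nu$.

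In both cases the claim follows from $s-w<a\le s$. ∎

### D. Eliminating poor actions

The second stage optimizes over $P$. Ordinary elimination could discard a poor action that is the only safe source of information about a good one. Algorithm 3 discards actions only when the survivors can be learned from their own certified part. Let $\mathcal Y_\epsilon=\epsilon\mathbb Z\cap[-3,1]$.

> **Algorithm 3: Elimination**
>
> Keep $S$, $w$ and the last estimates from Algorithm 2, and put $X=P$. For $\epsilon=w,w/2,\dots,\epsilon_*$:
>
> 1. If $\epsilon<w$, call Measure$(S,\epsilon)$.
> 2. Put $U=\{x\in X:\hat c(x)\le s-3\epsilon\}$. If $U$ is empty, skip steps 3 and 4.
> 3. For each $y\in\mathcal Y_\epsilon$ with $y\le\max_U\hat f-3\epsilon$, run Test$(S_y,X_y)$, where
> $$S_y=\{x\in U:\hat f(x)\ge y\},\qquad X_y=\{x\in X:\hat c(x)\le s+\epsilon,\ \hat f(x)\ge y\}.$$
> 4. If some test accepts, replace $(S,X)$ by $(S_y,X_y)$ for the largest such $y$.
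>
> In all remaining rounds, play a maximizer of $\hat f$ over the last set $U$, or $x_0$ if that set is empty.

Call a run *valid* if its first stage is valid, every later Test is correct, and every later measurement satisfies (6) on each current set $X\cap\mathcal D^j$.

In a valid run, $S\subseteq X$ and $W_S(X\cap\mathcal D^j)\le120$ throughout Algorithm 3. Hence $\operatorname{err}\le\epsilon$ on $X$ in phase $\epsilon$. It follows that $c\le s-2\epsilon$ on $U$, so every action is safe.

Write $P(u)=\{x\in P:c(x)\le u\}$, and define

$$\Lambda_\epsilon(Z)=\max_Zf+\epsilon\sum_{y\in\mathcal Y_\epsilon}\Psi\big(Z\cap\{f\ge y+3\epsilon\}\big).$$

This set function is monotone and takes values in $[-2,1+5G]$.

**Lemma 9.** *In a valid run, after phase $\epsilon$, every $x\in S$ satisfies*

$$v(s)-f(x)\le3\big[\Lambda_\epsilon(P(s+2\epsilon))-\Lambda_\epsilon(P(s-10\epsilon))\big]+12(G+1)\epsilon.\tag{12}$$

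*The action $\hat x$ played in the remaining rounds, by either Algorithm 2 or Algorithm 3, satisfies*

$$f(\hat x)\ge v(s-4\epsilon_*)-2\epsilon_*.\tag{13}$$

*Proof.* Put $v_P(u)=\max_{P(u)}f$ and $A(u,y)=P(u)\cap\{f\ge y\}$. By (11), $v_P(u)\ge v(u)$ for $u\le s$.

*Invariants.* Let $\phi$ be the maximum of $-2$ and the numbers $y+\epsilon'$ over the replacements made so far, where $y$ is the value chosen in phase $\epsilon'$. No point of $A(s,\phi)$ has been discarded, so $A(s,\phi)\subseteq X$.

Each replacement satisfies

$$y+2\epsilon'\le v_P(s-2\epsilon'),\tag{14}$$

and it leaves $f\ge y-\epsilon'$ on $X$. If $\phi=y+\epsilon'$, then (14) gives $\epsilon'\le v_P(s)-\phi$. Therefore

$$v_P(s)-f(x)\le3\big(v_P(s)-\phi\big)\qquad\text{for all }x\in X.\tag{15}$$

This also holds when $\phi=-2$.

At the start of phase $\epsilon$, (14) gives $\phi\le v_P(s-4\epsilon)$. If $P(s-4\epsilon)$ is nonempty, its best point thus lies in $X$, and hence in $U$. In that case

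$$\max_U\hat f\ge v_P(s-4\epsilon)-\epsilon.\tag{16}$$

This proves (13) for Algorithm 3, the empty case being trivial. For Algorithm 2, the bound (13) follows from Lemma 7(b).

*Good levels pass the test.* Call $y\in\mathcal Y_\epsilon$ *bad* if

$$\Psi(A(s+2\epsilon,y-\epsilon))-\Psi(A(s-10\epsilon,y+3\epsilon))\ge1,\tag{17}$$

and *good* otherwise. Let $y$ be a good level considered in step 3, with $y+\epsilon\ge\phi$. Then

$$A(s-4\epsilon,y+\epsilon)\subseteq S_y\subseteq X_y\subseteq A(s+2\epsilon,y-\epsilon).$$

If $n>d$, Lemma 5 gives $W_{S_y}(X_y)\le5$.

If $n\le d$, take $x\in X_y\cap\mathcal D^j$. Since $y$ is good, $\mathcal D^j$ contains a point $p\in A(s-10\epsilon,y+3\epsilon)$. The set $P\cap\mathcal D^j$ is convex, so both $p$ and $(p+x)/2$ lie in $A(s-4\epsilon,y+\epsilon)\subseteq S_y$. Thus $X_y\subseteq3\operatorname{ac}(S_y)$.

In both cases the test accepts.

*Progress.* Let $M$ be the number of bad levels. We claim that after the phase,

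$$\phi\ge v_P(s-4\epsilon)-(M+4)\epsilon.\tag{18}$$

Suppose this does not already hold before the phase. Then $P(s-4\epsilon)$ is nonempty. Consider the $M+1$ largest multiples $y$ of $\epsilon$ not exceeding $v_P(s-4\epsilon)-4\epsilon$. Each satisfies

$$y+\epsilon>v_P(s-4\epsilon)-(M+4)\epsilon>\phi\ge-2.$$

So each lies in $\mathcal Y_\epsilon$ and, by (16), is considered in step 3. One of them is good, and its test accepts. This gives (18).

*Counting bad levels.* The left side of (17) is nonnegative, so its sum over $\mathcal Y_\epsilon$ is at least $M$. Add and subtract $\Psi(A(s+2\epsilon,y+3\epsilon))$ in each term. The differences in the second argument span four grid steps, so they telescope to at most $4G$. Hence

$$M\le4G+\sum_{y\in\mathcal Y_\epsilon}\big[\Psi(A(s+2\epsilon,y+3\epsilon))-\Psi(A(s-10\epsilon,y+3\epsilon))\big].$$

Combining this with (15) and (18) proves (12). ∎

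### E. A computationally tractable algorithm with optimal regret

The complete algorithm is Algorithm 2 followed by Algorithm 3, stopped once $T$ actions have been played.

**Proposition 2.** *For any $\eta>0$, each Test can be made correct with probability at least $1-\eta$, and each draw in Measure can be made within total variation $\eta$ of its stated law. A valid run then solves $\operatorname{poly}(d,n,T,\log(1/\eta))$ convex programs. Their size is polynomial in $d$, $m$, $\log T$ and the description of $\mathcal D$.*

*Proof.* By Lemma 8, a valid run has at most $\ell(G+1)$ expansion iterations. It has at most $\ell$ elimination phases, each with at most $5/\epsilon_*$ tests.

Every set that occurs is a union of polynomially many convex sets. Each of these is $\{x_0\}$, or an affine image of one piece intersected with $O(m\ell)$ halfspaces. By Lemma 1, finding $p$ for a given piece in Algorithm 1 is a convex program. The same is true of maximizing a linear function, finding a chord endpoint of $K_S$, and decomposing a point of $K_S$. Lemma 2(c) therefore implements the draws.

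To implement Test, estimate $\Sigma_S$ within a factor $1\pm0.1$ from uniform samples, using (5) and Lemma 3(b). Then average $\omega^{-1}\sup_{x\in X}|g^\top\widehat\Sigma^{-1/2}x|$ over $C\log(2/\eta)$ independent Gaussian vectors. As in (5), the Lipschitz constant of this function of $g$ is at most $\sqrt{\pi/2}$ times its mean. Gaussian concentration gives relative error at most $0.1$. The estimate thus lies between $0.85W_S(X)$ and $1.2W_S(X)$. Accept when it is at most $7$. ∎

If a run exceeds these iteration counts, it plays $x_0$ from then on. The computational bound therefore holds for every run.

**Theorem 2 (Regret bound).** *Under Assumptions 1–3, the algorithm is $\delta$-safe, and every instance satisfies*

$$\overline{\mathcal R}(T)\le C\sqrt{NG\ell T}=\widetilde O\Big(\kappa\,d\sqrt{\min\{n,d\}\,T}\Big).$$

*Proof.* Until validity first fails, the number of tests, draws and required instances of (6) is polynomial in $n$ and $T$. Take $\eta=\delta/(nT)^C$ in Lemma 6 and Proposition 2. For every $s$, with probability at least $1-\delta/T$, the implementation can be coupled to agree with a valid run that uses exact sampling. This proves safety. The exceptional event adds at most $2$ to the expected regret.

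Now draw $s$ uniformly from $[0,1)$. We bound three contributions from valid runs.

*Expansion.* Every measurement of Algorithm 2 after the first directly follows an iteration counted by some $n_w$, and it has accuracy $w$ or $w/2$. These measurements therefore take at most $N+4N\sum_wn_w/w^2$ rounds, each with regret at most $2$. By (1), the bound of Lemma 8 has mean at most $13wG$. The expected contribution is $O(NG/\epsilon_*)$.

*Elimination.* For a dyadic interval $I=[a,a+w)$, let $E_I$ be the event that $s\in I$ and a valid first stage passes to Algorithm 3 at accuracy $w$. Then $\mathbb P(E_I)\le w$. Up to that moment, the algorithm has used $s$ only through $I$. So, conditionally on $E_I$ and $P$, the threshold $s$ is uniform on $I$.

By (11), we have $P\subseteq\mathcal C(a+4w)$ and $P(a-10w)\supseteq\mathcal C(a-10w)$. For $\epsilon\le w$, inequality (1) gives

$$\mathbb E\Big[\mathbf 1_{E_I}\big(\Lambda_\epsilon(P(s+2\epsilon))-\Lambda_\epsilon(P(s-10\epsilon))\big)\Big]\le12\epsilon\big[\Lambda_\epsilon(\mathcal C(a+4w))-\Lambda_\epsilon(\mathcal C(a-10w))\big].$$

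The right side no longer depends on the run. Summed over the intervals of length $w$, it telescopes to at most $12\epsilon\cdot14(5G+3)$.

There are at most $\ell$ values of $w$. So the right side of (12), counted as zero when phase $\epsilon$ does not occur, has mean $O(G\ell\epsilon)$. The measurement following phase $\epsilon$ takes at most $4N/\epsilon^2$ rounds. Summing over $\epsilon$ gives $O(NG\ell/\epsilon_*)$.

*Remaining rounds.* By (13) and (1), these contribute at most

$$T\int_0^1\big[v(s)-v(s-4\epsilon_*)+2\epsilon_*\big]ds\le14T\epsilon_*.$$

The total is $O(NG\ell/\epsilon_*+T\epsilon_*)=O(\sqrt{NG\ell T})$. ∎

For constant $\kappa$, Theorems 1 and 2 match up to logarithmic factors throughout the range of Theorem 1. By Markov's inequality, on any instance, the expected regret exceeds $\lambda$ times the bound of Theorem 2 for at most a fraction $1/\lambda$ of the thresholds. We have not optimized the constants or the degree of the polynomial in Proposition 2, and we do not claim that the dependence on $\kappa$ is optimal.
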